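# The Worst-Case Size of Policy Libraries in Linear Contextual MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-shot transfer in a known Contextual MDP whose reward and transition kernel are convex combinations of $d$ base MDPs, with the context as the mixture weights. The agent stores a library of policies and must act in a new context without planning. Let $H=1/(1-\gamma)$ with $\gamma\ge 1/2$, and measure values from a fixed initial distribution on the scale $[0,1]$. The transfer bound of Belogolovsky et al. yields an $\epsilon$-optimal library of $(O(H/\epsilon))^{d-1}$ policies. We show that the correct worst-case size is the square root of this: $(\Theta(H/\epsilon))^{(d-1)/2}$, with constants that do not depend on $d$. The upper bound is attained by a form of generalized policy improvement (GPI) that remains valid when the dynamics change and needs no model at test time. The lower bound holds for $\epsilon$ below an absolute constant. It applies to policy reuse, to GPI with exact Q-functions, and to the number of bits in any representation of a contextual policy. It uses large state spaces and sufficiently many actions; two actions suffice when $H\ge(d-1)\log_2(H/\epsilon)$.

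## 1 Introduction

A system that personalizes its decisions faces a different control problem for every user. In a treatment regime, for example, a patient's static measurements affect both the goal of the treatment and the response to each drug. Even after the model has been learned, solving a new MDP for every patient may be too slow. The usual remedy is to solve some contexts in advance and reuse the results.

Belogolovsky et al. (2021, Section 3.4) propose this remedy as the last stage of Contextual Inverse Reinforcement Learning (COIRL). When only the reward depends on the context, they apply GPI with successor features. When the dynamics depend on it too, they observe that the stored feature expectations are no longer valid, and conclude that GPI cannot be used efficiently. They instead reuse the policy of a nearby context and bound its loss with the simulation lemma. For accuracy $\epsilon$ and horizon $H$, this calls for $(O(H/\epsilon))^{d-1}$ stored policies. We determine how far this guarantee can be improved.

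Section 2 sets up the model. Section 3.1 gives the transfer algorithm and bounds its library. Section 3.2 constructs the matching example, and Section 3.3 compares with existing approaches. The longer proofs are in the appendices.

We make three contributions. First, we extend GPI to context-dependent dynamics, using $d+1$ stored numbers per policy and state-action pair. Second, we prove that $(CH/\epsilon)^{(d-1)/2}$ policies suffice for this rule in every linear Contextual MDP with a fixed initial distribution. Third, for $\gamma\geq 1/2$, small $\epsilon$ and sufficiently many states and actions, we construct instances that require $(\kappa H/\epsilon)^{(d-1)/2}$ policies. Both $C$ and $\kappa$ are absolute constants.

## 2 Preliminaries

**Linear Contextual MDPs:** We use the model of Modi et al. (2018) and Belogolovsky et al. (2021). A linear CMDP has finite state and action spaces $\mathcal S,\mathcal A$, an initial distribution $\xi$, a discount factor $\gamma$, and $d\ge2$ base kernels $P_i$ and rewards $R_i$. A context $c$ in the simplex $\Delta_{d-1}$ defines the MDP with
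$$P_c=\sum_{i=1}^d c_iP_i,\qquad R_c=\sum_{i=1}^d c_iR_i .$$
In COIRL, $R_i(s)$ is the $i$-th entry of $W\phi(s)$, where $W$ is the learned mapping and $\phi$ is the feature map. Transfer takes place after learning, so the model is known. We assume $R_i(s)\in[0,1]$, which a common affine rescaling achieves.

Let $H=1/(1-\gamma)$. We normalize values to $[0,1]$:
$$v_c^\pi(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tR_c(s_t)\,\Big|\,s_0=s\Big],\qquad v_c^\pi=\mathbb E_{s\sim\xi}\,v_c^\pi(s).$$
The Q-function on this scale is $q_c^\pi(s,a)$, and stars denote optimal values. Policies are deterministic and stationary unless stated otherwise. We let $\pi_c^*$ be the first optimal policy for $c$ in a fixed ordering. A policy is *$\epsilon$-optimal for $c$* if $v_c^\pi\ge v_c^*-\epsilon$. Logarithms and square roots of vectors are taken entrywise, and ties between actions go to the smallest index.

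### 2.1 Policy reuse and generalized policy improvement

A *library* is a set of policies $\pi_1,\dots,\pi_N$. *Policy reuse* selects one of them after seeing $c$. In our units, the transfer theorem of Belogolovsky et al. gives
$$v_c^*-v_c^{\pi_b^*}\le \frac{2dH}{\gamma}\,\|c-b\|_\infty. \tag{1}$$
For $\gamma\ge1/2$, a grid on the simplex that makes the right-hand side at most $\epsilon$ has $(O(H/\epsilon))^{d-1}$ points.

*Exact GPI* plays $\arg\max_a\max_jq_c^{\pi_j}(s,a)$. Its value is at least that of every stored policy (Barreto et al., 2017, Theorem 1). With fixed dynamics, $q_c^{\pi_j}$ is linear in $c$ and can be read from stored features. With context-dependent dynamics, computing it is a new policy evaluation problem for each $c$.

## 3 Methods

With fixed dynamics, the optimal value is convex in the context. This fails when the dynamics vary, but convexity can be recovered in the *logarithm* of the context. We use this first to build an algorithm and then to count the policies it needs.

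### 3.1 Policy improvement for context-dependent dynamics

#### 3.1.1 Problem formulation

One can simulate $P_c$ by drawing an index $i\sim c$ at each step and applying $P_i$. We call these indices *letters*. For a nonempty word $w$ over $\{1,\dots,d\}$, let $\nu_i(w)$ count the occurrences of letter $i$, and set
$$p_c(w)=(1-\gamma)\gamma^{|w|-1}\prod_ic_i^{\nu_i(w)} .$$
This is the law of a word with geometric length of mean $H$ and independent letters drawn from $c$. For a policy $\pi$, define $F_{s,a}^\pi(w)\in[0,1]$ by
$$F^\pi_{s,a}(i)=R_i(s),\qquad F^\pi_{s,a}(iw)=\sum_{s'}P_i(s'|s,a)\,F^\pi_{s',\pi(s')}(w).$$
These numbers do not depend on the context.

**Lemma 3.1.** *For every policy $\pi$ and all contexts $b,c$:*

1. $q_c^\pi(s,a)=\sum_wp_c(w)F^\pi_{s,a}(w)$.
2. $|v_c^\pi-v_b^\pi|\le\min\big\{\tfrac H2\|c-b\|_1,\ \sqrt H\,\|\sqrt c-\sqrt b\|_2\big\}$.

**Proof.** We have $p_c(i)=(1-\gamma)c_i$ and $p_c(iw)=\gamma c_ip_c(w)$. Hence the sum in part 1 solves the Bellman equation of $\pi$, whose solution is unique.

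Since $F\in[0,1]$, the difference in part 2 is at most the total variation distance between $p_c$ and $p_b$. Coupling the words letter by letter gives the first bound. For the second, let $\varrho=\sum_i\sqrt{b_ic_i}$. Total variation is at most $\|\sqrt{p_c}-\sqrt{p_b}\|_2$, and
$$\|\sqrt{p_c}-\sqrt{p_b}\|_2^2=2\big(1-\mathbb E\varrho^{|w|}\big)\le2H(1-\varrho)=H\|\sqrt c-\sqrt b\|_2^2.\qquad\blacksquare$$

For a context $b$ with positive entries, define the *count features*
$$\psi_b^\pi(s,a)=\sum_wp_b(w)F^\pi_{s,a}(w)\,\nu(w)\in\mathbb R^d,\qquad \psi_b^\pi=\mathbb E_{s\sim\xi}\,\psi_b^\pi(s,\pi(s)).$$
Because $\mathbb E\nu_i=Hb_i$,
$$0\le(\psi_b^\pi)_i\le Hb_i. \tag{2}$$
Write $q=q_b^\pi$ and $\psi=\psi_b^\pi(\cdot,\cdot)$, and let primes denote evaluation at $(s',\pi(s'))$. Splitting off the first letter gives
$$(q,\psi)(s,a)=\sum_ib_i\Big[(1-\gamma)R_i(s)\,(1,e_i)+\gamma\sum_{s'}P_i(s'|s,a)\,\big(q',\ \psi'+q'e_i\big)\Big]. \tag{3}$$
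Once $q$ is known, the count features therefore take $d$ policy evaluations in the MDP of context $b$.

For a new positive context $c$, define the score
$$L^\pi_{b\to c}(s,a)=q_b^\pi(s,a)\exp\left(\frac{\psi_b^\pi(s,a)\cdot(\log c-\log b)}{q_b^\pi(s,a)}\right).$$
If $q_b^\pi(s,a)=0$, then $\psi_b^\pi(s,a)=0$, and we set the score to zero. The score uses only quantities computed in the old MDP, yet it satisfies a Bellman inequality in the new one.

**Lemma 3.2.** *For positive contexts $b,c$, the function $L=L^\pi_{b\to c}$ satisfies*
$$L(s,a)\le(1-\gamma)R_c(s)+\gamma\sum_{s'}P_c(s'|s,a)\,L(s',\pi(s')). \tag{4}$$
*Consequently,*
$$v_c^\pi\ \ge\ \mathbb E_{s\sim\xi}L(s,\pi(s))\ \ge\ v_b^\pi+\psi_b^\pi\cdot(\log c-\log b). \tag{5}$$

**Proof.** Let $u=\log c-\log b$ and $f(q,\psi)=qe^{\psi\cdot u/q}$, with $f(0,0)=0$. The function $f$ is positively homogeneous, and it is subadditive by Jensen's inequality. Moreover, $f(1,e_i)=e^{u_i}$ and $f(q,\psi+qe_i)=e^{u_i}f(q,\psi)$. Applying $f$ to (3) and using $b_ie^{u_i}=c_i$ gives (4).

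Iterating (4) gives $L\le q_c^\pi$, which yields the first inequality in (5). The second follows from $e^x\ge1+x$. $\blacksquare$

#### 3.1.2 Algorithm

Inequality (4) is all that policy improvement requires.

**Theorem 3.1 (GPI across dynamics).** *Let $\pi_1,\dots,\pi_N$ be policies, let $b_1,\dots,b_N,c$ be positive contexts, and put $L_j=L^{\pi_j}_{b_j\to c}$. If $\pi(s)\in\arg\max_a\max_jL_j(s,a)$, then at every state*
$$v_c^\pi(s)\ge\max_{a,j}L_j(s,a).$$

**Proof.** Let $U(s)$ be the right-hand side. It equals $L_j(s,\pi(s))$ for some $j$, so (4) gives
$$U(s)\le(1-\gamma)R_c(s)+\gamma\sum_{s'}P_c(s'|s,\pi(s))\,U(s').$$
Iterating yields $U(s)\le v_c^\pi(s)$. $\blacksquare$

To handle the boundary of the simplex, we smooth every context:
$$\tilde c=(1-\eta)c+\eta\mathbf 1/d,\qquad\eta=\epsilon/(8H).$$

> **Algorithm 1: GPI with count features**
>
> **Input:** contexts $b_1,\dots,b_N$ and accuracy $\epsilon$.
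>
> **Offline:** for each $j$, compute $\pi_j=\pi^*_{b_j}$. Store $\tilde b_j$ and the tables $q^{\pi_j}_{\tilde b_j}(s,a)$ and $\psi^{\pi_j}_{\tilde b_j}(s,a)$.
>
> **Test time:** in context $c$ and state $s$, play $\arg\max_a\max_jL^{\pi_j}_{\tilde b_j\to\tilde c}(s,a)$.

A decision takes $O(Nd|\mathcal A|)$ operations and does not access the transition kernels.

**Theorem 3.2 (Upper bound).** *There is an absolute constant $C$ with the following property. For every linear CMDP and every $\epsilon\in(0,1]$, the simplex can be partitioned into at most*
$$N_\epsilon=(CH/\epsilon)^{(d-1)/2}$$
*Borel classes such that, whenever $b$ and $c$ lie in the same class:*

1. *$\pi_b^*$ is $\epsilon$-optimal for $c$.*
2. *Algorithm 1 is $\epsilon$-optimal for $c$ if its input contains $b$.*

The proof is in Appendix A. It bounds the loss by the *product* of the change in the log-context and the change in the count features. These two vectors can be discretized jointly in only $d-1$ dimensions.

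**Practical libraries:** The class of $b$ can be computed from its stored data, so any library can be pruned to one context per class. The class of the test context is never needed.

Suppose the library is built from $n$ independent training contexts, drawn from any distribution. Then Algorithm 1 fails to be $\epsilon$-optimal on a fresh context with probability at most $N_\epsilon/n$. Indeed, a class of probability $p$ contributes at most $p(1-p)^n\le1/n$. If instead contexts arrive adversarially and each failure is added to the library, there are at most $N_\epsilon$ failures.

### 3.2 A matching lower bound

The next theorem shows that Theorem 3.2 can be improved only in the constant $C$, even if the reward does not depend on the context.

**Theorem 3.3 (Lower bound).** *There are absolute constants $\kappa,\epsilon_0>0$ with the following property. Let $d\ge2$, $\gamma\ge1/2$, $0<\epsilon\le\epsilon_0$ and $|\mathcal A|\ge\max\{2,(H/\epsilon)^{(d-1)/H}\}$. Put*
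$$N=(\kappa H/\epsilon)^{(d-1)/2}.$$
*There is a finite family of linear CMDPs with action set $\mathcal A$, a common initial state $s_0$ and a context-independent reward, such that:*

1. *In every member, a library that contains an $\epsilon$-optimal policy for each context has at least $N$ policies. This holds even for randomized, history-dependent policies.*
2. *In some member, exact GPI needs at least $N$ deterministic policies to be $\epsilon$-optimal for every context.*
3. *Suppose each member is encoded by a bit string. Suppose a common decoder, given only the string and $c$, always returns an action $a$ with $q_c^*(s_0,a)\ge v_c^*-\epsilon$. Then some string has at least $N$ bits.*

The proof is in Appendix B. The agent's first actions commit it to a guess of the context. The MDP then observes about $H$ letters and rewards a guess that fits them. A test on these letters separates contexts at distance about $1/\sqrt H$, and a quadratic scoring rule refines the resolution to $\sqrt{\epsilon/H}$.

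The difficulty is to keep $\kappa$ independent of $d$, because $H$ letters are too few to *estimate* the context to that accuracy. However, the MDP only needs to *verify* a guess. We build a large set of contexts on which verification loses nothing with the dimension.

**Remark 3.1.** Part 3 applies to any finitely described contextual policy, including a neural network trained by behavioral cloning.

### 3.3 Existing approaches

#### 3.3.1 Covering the context space

Bound (1) selects a stored policy by looking at the contexts alone. We can also determine the limit of this approach. Given $d$ and $\gamma$, call a map $g:\Delta_{d-1}\to\Delta_{d-1}$ an *$\epsilon$-accurate context rule* if, in every linear CMDP, $\pi^*_{g(c)}$ is $\epsilon$-optimal for every $c$.

**Proposition 3.1.** *For $\gamma\ge1/2$ and $0<\epsilon<1/256$, the smallest range of an $\epsilon$-accurate context rule has size $(\Theta(\sqrt H/\epsilon))^{d-1}$.*

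The proof is in Appendix C. Thus a better metric improves the horizon dependence of (1), but the optimal dependence on $\epsilon$ requires classes adapted to the CMDP. Table 1 collects the results.

**Table 1.** Worst-case library sizes for $\gamma\ge1/2$ and small $\epsilon$. All implied constants are absolute.

| Transfer rule | Stored policies |
|---|---|
| Nearest context, analyzed by (1) | $(O(H/\epsilon))^{d-1}$ |
| Best context rule | $(\Theta(\sqrt H/\epsilon))^{d-1}$ |
| Best stored policy, or exact GPI | $(\Theta(\sqrt{H/\epsilon}))^{d-1}$ |
| Algorithm 1 | $(O(\sqrt{H/\epsilon}))^{d-1}$ |

#### 3.3.2 Policy libraries

Nemecek and Parr (2021) and Alegre et al. (2022) construct libraries for tasks with shared dynamics. Ge et al. (2025) obtain guarantees for policy committees, also with shared dynamics, by covering the parameter space. Preiss and Sukhatme (2021) define suboptimal covering numbers and determine their growth for scalar linear-quadratic control. Cho et al. (2026) study a related notion of task-space complexity.

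For changing dynamics, Chapman et al. (2025) linearize the Bellman equation in the context. The closest GPI result is that of Nikulski et al. (2026), whose bound is expressed through distances between rewards and between kernels. It includes an error governed by the stored task farthest from the target. In Theorem 3.1, adding a distant task can never weaken the guarantee. We know of no earlier matching bounds on library size for linear context-dependent dynamics.

#### 3.3.3 Sources of the techniques

With fixed dynamics, the rate $\epsilon^{-(d-1)/2}$ is that of classical polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975). Discretizing the sum of a point and a gradient, as we do in Appendix A, comes from those works and from Minty (1962).

The inequality behind Lemma 3.2 is the condensation step of geometric programming (Duffin, 1970). It also underlies expectation-maximization in RL (Dayan and Hinton, 1997). Cubuktepe et al. (2017) apply geometric programming to parametric MDPs.

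Verifying a guess is the *deterministic identification* problem of information theory. The use of nested spheres and projection tests for it is due to Boche et al. (2025) and Colomer et al. (2026). We need bounded test vectors and only a constant-factor loss per coordinate, so we prove a lattice version. It uses the pigeonhole argument of Behrend (1946).

## 4 Discussion

Context-dependent dynamics do not rule out efficient GPI. Count features take the place of successor features, and $\log c$ takes the place of the task vector. The resulting library has the square root of the size given by (1), and this is optimal in the worst case up to an absolute constant in the base.

The results have several limitations. Theorem 3.2 concerns a fixed initial distribution. It bounds the number of policies kept, while finding them may require planning in more contexts. The hard instances have at least as many states as the library has policies, so small CMDPs may admit smaller libraries. Finally, the constants are far from optimized, and we have not evaluated Algorithm 1 empirically.

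## References

- Alegre, L. N., Bazzan, A. L. C., and da Silva, B. C. Optimistic linear support and successor features as a basis for optimal policy transfer. *ICML*, 2022.
- Barreto, A., Dabney, W., Munos, R., Hunt, J. J., Schaul, T., van Hasselt, H., and Silver, D. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- Behrend, F. A. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- Belogolovsky, S., Korsunsky, P., Mannor, S., Tessler, C., and Zahavy, T. Inverse reinforcement learning in contextual MDPs. *Machine Learning*, 2021. arXiv:1905.09710.
- Boche, H., Deppe, C., Mahmoodi, S., and Omidi, G. Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels. Preprint, 2025.
- Bronshtein, E. M. and Ivanov, L. D. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.
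- Chapman, J., Karhadkar, K., and Montúfar, G. Zero-shot context generalization in reinforcement learning from few training contexts. arXiv:2507.07348, 2025.
- Cho, J.-H., Zhang, H., Du, S., Dong, R., and Wu, C. Formalizing and estimating task-space complexity for zero-shot generalization. arXiv:2606.20967, 2026.
- Colomer, P., Deppe, C., Boche, H., and Winter, A. Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap. arXiv:2604.11782, 2026.
- Cubuktepe, M., et al. Sequential convex programming for the efficient verification of parametric MDPs. *TACAS*, 2017.
- Dayan, P. and Hinton, G. E. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.
- Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
- Duffin, R. J. Linearizing geometric programs. *SIAM Review*, 1970.
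- Ge, L., Lanier, M., Sarkar, A., Guresti, B., Zhang, C., and Vorobeychik, Y. Learning policy committees for effective personalization in MDPs with diverse tasks. *ICML*, 2025.
- Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.
- Modi, A., Jiang, N., Singh, S., and Tewari, A. Markov decision processes with continuous side information. *ALT*, 2018.
- Nemecek, M. and Parr, R. Policy caches with successor features. *ICML*, 2021.
- Nikulski, E., Habib, Y., Gomez, V., Jonsson, A., Moreno-Bote, R., and Segovia-Aguas, J. Robust successor features. arXiv:2609.31016, 2026.
- Preiss, J. A. and Sukhatme, G. S. Suboptimal coverings for continuous spaces of control tasks. arXiv:2104.11865, 2021.

# Appendices

Throughout the appendices, $m=d-1$.

## A Proofs for Section 3.1

**Proof of Theorem 3.2.** For a context $c$, write
$$\theta_c=\log\tilde c,\qquad \psi_c=\psi_{\tilde c}^{\pi_c^*},\qquad a_c=v_{\tilde c}^{\pi_c^*},$$
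and let $J(b,c)=(\psi_c-\psi_b)\cdot(\theta_c-\theta_b)$.

**(1) The loss is controlled by $J$.** By Lemma 3.1, smoothing a context changes the value of any policy by at most $H\eta=\epsilon/8$. Applying (5) to $\pi_c^*$ gives
$$a_c+\psi_c\cdot(\theta_b-\theta_c)\le v_{\tilde b}^{\pi_c^*}\le v_b^*+\epsilon/8\le a_b+\epsilon/4 .$$
Let $\pi$ be either $\pi_b^*$ or the policy that Algorithm 1 plays in context $c$ when its input contains $b$. By (5), together with Theorem 3.1 in the second case,
$$v_{\tilde c}^\pi\ge a_b+\psi_b\cdot(\theta_c-\theta_b)\ge a_c-J(b,c)-\epsilon/4 .$$
Undoing the smoothing on both sides gives $v_c^\pi\ge v_c^*-J(b,c)-\epsilon/2$. It therefore suffices to find classes within which $J\le\epsilon/2$.

**(2) Normalizing the features.** Let $\tau_c=\sum_i(\psi_c)_i$ and
$$y_c=\frac{\psi_c+(H-\tau_c)\tilde c}{H}.$$
By (2), $0\le\tau_c\le H$, and $y_c$ is a probability vector with $y_c\le2\tilde c$ entrywise. Substituting for $\psi_b$ and $\psi_c$,
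$$\begin{aligned}J(b,c)&=H(y_c-y_b)\cdot(\theta_c-\theta_b)-(H-\tau_c)\mathrm{KL}(\tilde c\|\tilde b)-(H-\tau_b)\mathrm{KL}(\tilde b\|\tilde c)\\&\le H(y_c-y_b)\cdot(\theta_c-\theta_b).\end{aligned} \tag{6}$$

**(3) The classes.** Let $\delta=\sqrt{\eta/d}$, so that $\tilde c_i\ge\delta^2$. Let $r_i\ge0$ be the integer for which $\lambda_i=2^{r_i}\delta$ satisfies $\lambda_i^2\le\tilde c_i<4\lambda_i^2$. Put $t_i=\log(\tilde c_i/\lambda_i^2)\in[0,\log4)$. Let $o$ be the first index of a largest entry of $\tilde c$. For $i\ne o$, define
$$\Phi_i=\frac{(y_c)_i}{\lambda_i}+\lambda_i(t_i-t_o)\ \in(-2\lambda_i,\,10\lambda_i).$$
The *label* of $c$ consists of $o$, the integers $r_1,\dots,r_d$, and the integers $\lfloor\Phi_i/\delta\rfloor$ for $i\ne o$. A class is the set of contexts with a given label. The classes are Borel because $c\mapsto\pi_c^*$ is Borel.

Suppose $b$ and $c$ share a label, and write $\mathrm D$ for the difference between a quantity at $c$ and at $b$. Then $\mathrm D\theta_i=\mathrm Dt_i$ and $\sum_i\mathrm Dy_i=0$. Using $xx'\le(x+x')^2/4$,
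$$\mathrm Dy\cdot\mathrm D\theta=\sum_{i\ne o}\frac{\mathrm Dy_i}{\lambda_i}\cdot\lambda_i\,\mathrm D(t_i-t_o)\le\frac14\sum_{i\ne o}(\mathrm D\Phi_i)^2\le\frac{m\delta^2}4\le\frac\eta4 .$$
By (6), $J(b,c)\le\epsilon/32$.

**(4) Counting the labels.** Since $\tilde c_o\in[1/d,1]$, the pair $(o,r_o)$ takes at most $d(\lceil\log_4d\rceil+1)\le d^2\le4^m$ values. Given $r_i$, the integer $\lfloor\Phi_i/\delta\rfloor$ takes at most $12\cdot2^{r_i}$ values.

Every label satisfies $\delta^2\sum_{i\ne o}4^{r_i}\le1$, and hence $1\le e^m\prod_{i\ne o}e^{-m\delta^24^{r_i}}$. The number of labels is thus at most
$$4^m\Big(12e\sum_{r\ge0}2^re^{-m\delta^24^r}\Big)^m .$$
The $r$-th term of the sum is at most $2\int_{2^{r-1}}^{2^r}e^{-m\delta^2x^2}dx$. The sum is therefore at most $\sqrt{\pi/(m\delta^2)}$.

Finally, $m\delta^2\ge\eta/2=\epsilon/(16H)$. The number of labels is at most $\big(192e\sqrt{\pi H/\epsilon}\big)^m\le(10^6H/\epsilon)^{m/2}$. $\blacksquare$

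## B Proofs for Section 3.2

On $\mathbb R^m$ we use the normalized inner product $\langle x,y\rangle=\frac1m\sum_ix_iy_i$ and its norm $\|\cdot\|$.

### B.1 Auxiliary lemmas

**Lemma B.1.** *For $\beta\in(0,1]$, the lattice $\mathbb Z^m$ has a coloring with at most $e^{3\beta m}$ colors in which distinct points of the same color are at distance at least $\beta$.*

**Proof.** The number of $x\in\mathbb Z^m$ with $\sum_ix_i^2<\beta^2m$, including zero, is at most
$$e^{\beta m}\Big(\sum_{k\in\mathbb Z}e^{-k^2/\beta}\Big)^m\le e^{\beta m}\Big(1+\frac2{e^{1/\beta}-1}\Big)^m\le e^{\beta m}(1+2\beta)^m\le e^{3\beta m}.$$
A greedy coloring uses no more colors than this. $\blacksquare$

**Lemma B.2 (A set that is easy to verify).** *There is an absolute constant $C_1$ such that, for all integers $m,M\ge1$, there exist*

- *a set $Z\subseteq\{0,\dots,M-1\}^m$ with $|Z|\ge(M/C_1)^m$,*
- *finitely many margins $\omega_j\ge2^{-10}$ with $\sum_j\omega_j^{-2}\le2^{21}$, and*
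- *vectors $u_{z,j}\in[0,1]^m$ for $z\in Z$,*

*such that for all distinct $z,z'\in Z$, some $j$ satisfies $|\langle u_{z,j},z-z'\rangle|\ge\omega_j$.*

**Proof.** Let $\Lambda=\lceil\log_2(2m)\rceil$. For $0\le l\le\Lambda$, put $B_l=32^l$ and $\beta_l=2^{-l-1}$. Write $\mathrm{quo}_l$ and $\mathrm{rem}_l$ for the entrywise quotient and remainder on division by $B_l$.

Let $E$ be the set of $t\in\{0,\dots,M-1\}$ with $\mathrm{rem}_l(t)<(1-\beta_l)B_l$ for all $1\le l\le\Lambda$. Level $l$ excludes the last $\beta_lB_l$ integers of each period, and hence at most $\beta_lM$ integers in total. Thus $|E|\ge M/2$. For $t,t'\in E$ and $0\le l\le\Lambda$,
$$|t-t'|\ge\beta_lB_l\,|\mathrm{quo}_l(t)-\mathrm{quo}_l(t')|. \tag{7}$$
This is trivial for $l=0$. For $l\ge1$, quotients that differ by $k\ge1$ give $|t-t'|\ge(k-1+\beta_l)B_l\ge\beta_lB_lk$.

The *type* of $z\in E^m$ records:

- for $0\le l<\Lambda$, the color of $\mathrm{quo}_l(z)$ under Lemma B.1 with parameter $\beta_l$;
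- for $1\le l\le\Lambda$, the integer $m\|\mathrm{rem}_l(z)\|^2$.

There are at most $e^{3m}(mB_\Lambda^2)^\Lambda\le e^{3m}2^{11\Lambda^2}=e^{O(m)}$ types. Let $Z$ be the set of points of a most common type. It has the required size.

We use two kinds of tests for $z\in Z$. The first are the $m$ coordinate vectors $e_i$, each with margin $m$. The second are the vectors $\mathrm{rem}_l(z)/B_l$ for $1\le l\le\Lambda$, with margins $2^{l-11}$. Then $\sum_j\omega_j^{-2}\le1+2^{22}/3\le2^{21}$.

Let $z,z'\in Z$ be distinct. If $\mathrm{quo}_\Lambda(z)\ne\mathrm{quo}_\Lambda(z')$, then (7) gives a coordinate $i$ with
$$|\langle e_i,z-z'\rangle|\ge16^\Lambda/(2m)\ge m .$$

Otherwise, let $l\ge1$ be the smallest level with $\mathrm{quo}_l(z)=\mathrm{quo}_l(z')$. The quotients at level $l-1$ are distinct and have the same color. By (7),
$$\|z-z'\|\ge\beta_{l-1}^2B_{l-1}=2^{3l-5}.$$
Moreover, $z-z'=\mathrm{rem}_l(z)-\mathrm{rem}_l(z')$, and these two remainders have equal norms. Hence
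$$\Big\langle\frac{\mathrm{rem}_l(z)}{B_l},\,z-z'\Big\rangle=\frac{\|z-z'\|^2}{2B_l}\ge2^{l-11}.\qquad\blacksquare$$

**Lemma B.3.** *For odd $n$, let $\sigma(t)$ be the probability that heads form a majority among $n$ independent coins, each with heads probability $\frac12+\frac t{\sqrt n}$. Then $\sigma(0)=\frac12$, and $\sigma'(t)\ge\frac12$ for $|t|\le\frac14$.*

**Proof.** The first claim holds by symmetry. With $n=2r+1$, differentiating the binomial tail gives
$$\sigma'(t)=\sqrt n\binom{2r}r4^{-r}\cdot(1-4t^2/n)^r .$$
The first factor is at least $1/\sqrt2$. It equals $1$ for $r=0$, and $\binom{2r}r4^{-r}\ge1/(2\sqrt r)$ for $r\ge1$. The second factor is at least $1-2t^2\ge7/8$. $\blacksquare$

### B.2 Proof of Theorem 3.3

**(1) The contexts.** Let $n$ be the largest odd integer not exceeding $H$, so that $n\ge H/3$. Set
$$M=\max\{1,\lfloor2^{-13}\sqrt n\rfloor\},\qquad K=\lfloor(2^{37}\epsilon)^{-1/2}\rfloor,\qquad\rho=2^{-12}.$$
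Choose $\epsilon_0$ small enough that $K\ge20e^3$. Take $Z$ from Lemma B.2. Lemma B.1 with $\beta=1$ gives a set $G\subseteq\{0,\dots,K-1\}^m$ with $|G|\ge(K/e^3)^m$ and pairwise distances at least $1$. Define
$$X=\{z+f:\ z\in Z,\ f\in(\rho/K)G\}\subseteq[0,M]^m .$$
Every $f$ lies in $[0,\rho]^m$, so the decomposition $x=z+f$ is unique.

We have $M\ge2^{-14}\sqrt{H/3}$ and $K\ge\frac12(2^{37}\epsilon)^{-1/2}$. For a small enough absolute constant $\kappa$, it follows that
$$20\max\{1,N\}\le|X|\le(MK)^m\le(H/\epsilon)^{m/2}. \tag{8}$$

To $x\in X$ we associate the context $c(x)$ with $c_i=x_i/(mM)$ for $i\le m$ and $c_d=1-\sum_{i\le m}c_i$. Extend any $u\in\mathbb R^m$ by $u_d=0$. A letter $I\sim c(x)$ then satisfies
$$\mathbb E[Mu_I]=\langle u,x\rangle. \tag{9}$$

**(2) Testers.** For each guess $x'=z'+f'\in X$ we define a *tester*. It reads $2n$ letters and accepts if both of the following stages succeed. We analyze it under the true context $c(x)$, where $x=z+f$.

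*The gate.* If $M=1$, then $|Z|=1$ and the gate always succeeds. Otherwise, for each $j$, let $\hat u_j$ be the average of $M(u_{z',j})_I$ over the first $n$ letters. The gate succeeds if
$$|\hat u_j-\langle u_{z',j},z'\rangle|<\omega_j/2\quad\text{for all }j.$$

By (9), $\hat u_j$ has mean $\langle u_{z',j},x\rangle$, and its variance is at most $M^2/(4n)$. By Chebyshev's inequality, the probability that some $\hat u_j$ deviates from its mean by at least $\omega_j/4$ is at most
$$\frac{4M^2}n\sum_j\omega_j^{-2}\le\frac18 .$$
Also, $|\langle u_{z',j},f\rangle|\le\rho\le\omega_j/4$. So with probability at least $7/8$, we have $|\hat u_j-\langle u_{z',j},z\rangle|<\omega_j/2$ for every $j$. On this event, Lemma B.2 shows that the gate succeeds exactly when $z'=z$.

*The vote.* For each of the last $n$ letters $I$, toss a coin with heads probability
$$\frac12+\frac{Mf'_I-\langle f',z'\rangle-\frac12\|f'\|^2}{\sqrt n}.$$
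This is a valid probability, since the numerator has absolute value at most $\rho M+\rho^2/2\le\sqrt n/2$. The vote succeeds if heads form a majority. If $z'=z$, then by (9) it succeeds with probability
$$\sigma\big(\langle f',f\rangle-\tfrac12\|f'\|^2\big)=\sigma\big(\tfrac12\|f\|^2-\tfrac12\|f-f'\|^2\big),$$
and the argument of $\sigma$ lies in $[-\rho^2/2,\rho^2/2]$.

Let $\alpha(x,x')$ be the acceptance probability. The two stages are independent, so $\alpha(x,x)\ge7/16$. If $z'\ne z$, then $\alpha(x,x')\le1/8$. If $z'=z$ and $f'\ne f$, then $\|f-f'\|\ge\rho/K$, and Lemma B.3 gives
$$\alpha(x,x)-\alpha(x,x')\ge\frac78\cdot\frac12\cdot\frac{\rho^2}{2K^2}.$$
In both cases,
$$\alpha(x,x)-\alpha(x,x')\ge\frac{\rho^2}{8K^2}\qquad\text{for all }x'\ne x. \tag{10}$$

**(3) The CMDPs.** A tester is implemented by states that record its letters and coin outcomes so far. Regardless of the action, $P_i$ appends the letter $i$ and, during the vote, tosses the corresponding coin. The last transition enters one of two absorbing states, *accept* or *reject*. Every base reward is the indicator of *accept*. In COIRL notation, this is a single feature with $W=\mathbf 1$.

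The family has one member for each nonconstant labeling $\chi:X\to\{0,1\}$. At $s_0$, action $0$ leads to selector $0$, and every other action leads to selector $1$. Selector $a$ is a deterministic $|\mathcal A|$-ary tree of depth $D=\lceil\log_{|\mathcal A|}|X|\rceil$. Its last transitions lead to the testers of the guesses in $\chi^{-1}(a)$, and each of these testers is reachable. These transitions are the same in all base kernels.

By (8) and the assumption on $|\mathcal A|$, we have $D\le1+H/2$. Absorption occurs at time $T=1+D+2n\le4H$. Since $H\ge2$, we have $\gamma^H\ge1/4$, and so $\gamma^T\ge2^{-8}$.

Guessing $x'$ in context $c(x)$ has value $\gamma^T\alpha(x,x')$. By (10), the guess $x$ is optimal, and every other guess loses at least
$$2^{-35}/K^2\ge4\epsilon. \tag{11}$$

**(4) The three claims.**

*Part 1.* Any policy induces a distribution over guesses. This distribution does not depend on the context, because the transitions before the testers do not. By (11), a policy that is $\epsilon$-optimal for $c(x)$ guesses $x$ with probability at least $3/4$. Each policy thus serves at most one $x$, and the library has at least $|X|\ge N$ members.

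*Part 2.* Let $Y_a\subseteq X$ be the set of guesses that the stored policies reach from selector $a$. In context $c(x)$, exact GPI enters selector $0$ if and only if
$$\max_{x'\in Y_0}\alpha(x,x')\ge\max_{x'\in Y_1}\alpha(x,x').$$
If it is $\epsilon$-optimal, then by (11) it enters selector $\chi(x)$. Hence a successful library determines $\chi$ through the pair $(Y_0,Y_1)$.

Libraries of size at most $|X|/20$ produce at most
$$\Big(\sum_{i\le|X|/20}\binom{|X|}i\Big)^2\le2^{0.6|X|}$$
pairs, since the binary entropy of $1/20$ is below $0.3$. As $|X|\ge20$, this is fewer than the $2^{|X|}-2$ labelings. Some member therefore needs more than $|X|/20\ge N$ policies.

*Part 3.* By (11), the decoder's action at $c(x)$ reveals $\chi(x)$. The $2^{|X|}-2$ members thus have distinct strings, and one of them has at least $|X|-1\ge N$ bits. $\blacksquare$

## C Proofs for Section 3.3

**Proof of Proposition 3.1.**

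**Upper bound.** Applying Lemma 3.1 to $\pi_c^*$ and to $\pi_b^*$ gives
$$v_c^*-v_c^{\pi_b^*}\le2\sqrt H\,\|\sqrt c-\sqrt b\|_2 .$$
The vectors $\sqrt c$ lie on the unit sphere of $\mathbb R^d$. Take a maximal $r$-separated set of them, with $r=\epsilon/(2\sqrt H)$, and let $g$ select a nearest member. The open balls of radius $r/2$ around the members are disjoint and lie in the shell with radii $1\pm r/2$. Comparing volumes, the number of members is at most
$$2d(1+2/r)^{d-1}=(O(\sqrt H/\epsilon))^{d-1}.$$

**Lower bound.** Let $g$ be $\epsilon$-accurate. Fix $c$ with $b=g(c)\ne c$, and let $n$ be the largest odd integer not exceeding $H$. Put
$$E=\{i:c_i>b_i\},\qquad \zeta=\tfrac12\|c-b\|_1,\qquad t=\min\{\zeta\sqrt n/2,\ 1/4\}.$$

We build a CMDP with two initial actions and the absorbing states of Appendix B. The first action runs a majority vote on $n$ letters. The coin for letter $I$ has heads probability
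$$\frac12+\frac t{\zeta\sqrt n}\Big(\mathbf 1[I\in E]-\sum_{i\in E}b_i\Big)\in[0,1].$$
The vote accepts with probability $1/2$ under $b$, and with probability $\sigma(t)\ge1/2+t/2$ under $c$. The second action waits for the same time and then accepts with probability $1/2+t/4$.

The policy $\pi_b^*$ takes the second action. In context $c$ it loses at least $\gamma^{n+1}t/4\ge t/64$. Hence $t\le64\epsilon<1/4$, which forces
$$\|c-g(c)\|_1\le r':=256\epsilon/\sqrt n .$$

The $\ell_1$ balls of radius $r'$ around the range of $g$ therefore cover the simplex. Project onto the first $m$ coordinates. The simplex then has volume $1/m!$, and each ball has volume at most $(2r')^m/m!$. The range of $g$ thus has at least $(2r')^{-m}=(\Omega(\sqrt H/\epsilon))^{d-1}$ points. $\blacksquare$
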